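# Accelerated Reuse of Hessian Approximations for Composite Problems with a Low-Dimensional Nonsmooth Term

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize a sum $f+\psi$ that is bounded below, where $f$ has a Lipschitz Hessian and $\psi$ is convex and depends on at most $p$ known linear forms. Every convex $\psi$ on $\mathbb R^n$ qualifies with $p=n$. We give a method that computes one Hessian approximation per block of $\mathcal O(k)$ inexact gradient evaluations. It finds an $\varepsilon$-approximate critical point with $\mathcal O(k^{1/3}\min\{p,k\}^{1/6}\varepsilon^{-3/2})$ gradient evaluations, plus a term independent of $\varepsilon$. The previous bound for composite problems was $\mathcal O(k^{1/2}\varepsilon^{-3/2})$, and the exponent $1/3$ was known only for $\psi=0$. The Lipschitz constant need not be known, and $k$ may change between blocks. Hessian-free and derivative-free versions are given. For bounded $p$, the exponent $1/3$ matches a known lower bound. When $p$ is unrestricted, we prove that no deterministic method improves the exponent $1/2$.

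**keywords:** Lazy Hessians; Composite optimization; Evaluation complexity; Non-convex optimization

**AMS subject classifications:** 49M15, 65K05, 90C26, 90C60.

## 1 Introduction

We consider the problem

$$\min_{x\in Q}F(x):=f(x)+\psi(x),\tag{1}$$

where $f$ is of class $C^2$ on $\mathbb R^n$ and $\psi$ is a proper closed convex function with domain $Q$. Three assumptions are used:

**(A1)** $\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$, with $L>0$;

**(A2)** $F\ge F^\star$ on $Q$, for some $F^\star\in\mathbb R$;

**(A3)** we know an integer $1\le p\le n$ and a subspace $V$ with $\dim V\le p$ such that $\psi(x+z)=\psi(x)$ for all $x\in\mathbb R^n$ and $z\in Z:=V^\perp$.

Assumption (A3) excludes nothing, since $V=\mathbb R^n$ is allowed. It holds with $p<n$ for a polyhedron given by $p$ inequalities, for a maximum of $p$ affine functions, and for any convex penalty or constraint on $p$ of the variables.

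Cubic regularization [13] reaches an $\varepsilon$-approximate critical point in $\mathcal O(\varepsilon^{-3/2})$ iterations, with a new Hessian in each. Lazy variants [5, 6] keep one Hessian for $k$ iterations. Filho and Gonçalves [7, Theorem 5] allow inexact derivatives and a varying reuse parameter $m=k-1$. Under (A1)–(A2), they bound the number of iterations by $\mathcal O((m_{\max}+1)^{1/2}\varepsilon^{-3/2})$, and each iteration needs at least one gradient approximation.

Here we lower that bound. The table compares the coefficients of $\varepsilon^{-3/2}$, with $\bar p=\min\{p,k\}$ and with constants omitted.

| Quantity | [6, 7] | This paper |
|---|---|---|
| Gradient approximations | $k^{1/2}$ | $k^{1/3}\bar p^{1/6}$ |
| Hessian approximations | $k^{-1/2}$ | $k^{-2/3}\bar p^{1/6}$ |
| Subproblems involving $\psi$ | $k^{1/2}$ | $\bar p^{1/2}$ |
| Hessian-free: function and gradient evaluations | $n^{1/2}$ | $n^{1/3}p^{1/6}$ |
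| Derivative-free: function evaluations | $n^{3/2}$ | $n^{4/3}p^{1/6}$ |

No entry increases. The gradient and Hessian counts both fall by the factor $(k/p)^{1/6}$ when $p<k$. The bounds involve neither $\|\nabla^2f\|$ nor any regularity of $\psi$, and they require no constraint qualification. We count evaluations only, not linear algebra or work on the subproblems.

The method is lazy at two levels. The old Hessian serves as a preconditioner for linear systems on $Z$, where $\psi$ is constant. Solving $p$ such systems gives an approximate Schur complement on $V$. This small matrix is then reused for $p$ iterations, each of which needs one more system.

**Previous related works.** For $\psi=0$, the exponent $1/3$ is due to Adil, Bullins, Sidford and Zhang [1], up to logarithms, and to Chen, Liu, Luo and Zhang [4] without them. Mokhtari and Patitucci [11] attain the corresponding dependence on the dimension with a quasi-Newton method. Wu et al. [15] prove a matching lower bound. These works concern smooth unconstrained problems.

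For composite problems, the best lazy bounds we know are those of [6, 7]. Hamaguchi, Marumo and Takeda [8] show that constraints obstruct acceleration: deterministic first-order methods need $\Omega(\varepsilon^{-2})$ gradients, even for a quadratic on a known polytope whose dimension grows as $\varepsilon\to0$. Xie and Wright [16] obtain accelerated bounds for bound constraints, but with a weaker, scaled criticality measure.

Several of our tools are classical. Block elimination is surveyed in [2], and polynomial iterations whose residual decays quadratically in the degree are studied in [9]. Preconditioning with an old Hessian appears in [1]. The alternative between fast convergence and negative curvature is used in [14]. The new elements are the two-level reuse and Lemma 3, which yields a symmetric reduced model with a Euclidean error bound and no logarithmic loss.

**Organization of the paper.** Section 2 develops the linear-algebraic tools. Section 3 states the algorithm and its complexity, with proofs in Subsection 3.1. Section 4 proves the lower bound for unrestricted $p$, and Section 5 concludes. No numerical experiments are reported.

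## 2 Preliminary

Norms are Euclidean for vectors and spectral for matrices. By (A3), $\partial\psi(x+z)=\partial\psi(x)\subset V$ for $z\in Z$.

**Definition 1.** A point $x\in Q$ is an *$\varepsilon$-approximate critical point* of (1) if $\|\nabla f(x)+\psi'\|\le\varepsilon$ for some $\psi'\in\partial\psi(x)$.

We first arrange that finite differences act as exact products with a symmetric matrix. Fix $\bar x\in\mathbb R^n$ and $h>0$, and let $g(\cdot)$ approximate $\nabla f$. For a unit vector $u$, put $D(u)=(g(\bar x+hu)-g(\bar x))/h$.

We keep an orthonormal list $u_1,u_2,\dots$, initially empty. When a product with $w$ is requested and $w$ lies outside the span of the list, we append the normalized orthogonal component $u_j$ of $w$ and store

$$y_j=D(u_j)+\sum_{i<j}\big(\langle D(u_i),u_j\rangle-\langle D(u_j),u_i\rangle\big)u_i.$$

In all cases, the answer to the request is $\sum_i\langle w,u_i\rangle y_i$.

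**Lemma 1.** *Any $N$ requests, possibly adaptive, use at most $N+1$ gradient approximations. There is a symmetric matrix $H$ such that each answer equals $Hw$. If (A1) holds, $\ell\ge L$, and the gradient errors are at most $\ell h^2/4$, then $H$ can be chosen so that*

$$\|H-\nabla^2f(\bar x)\|\le\sqrt{2N}\,\ell h.$$

*Proof.* Extend the final list $u_1,\dots,u_{N'}$, where $N'\le N$, to an orthonormal basis. In this basis, set $H_{ij}=H_{ji}=\langle D(u_i),u_j\rangle$ whenever $i\le j$ and $i\le N'$. Take the remaining entries from $\nabla^2f(\bar x)$. Then $Hu_j=y_j$ for $j\le N'$.

Under the stated accuracy, Taylor's formula gives $\|D(u)-\nabla^2f(\bar x)u\|\le Lh/2+\ell h/2\le\ell h$. The squared Frobenius norm of $H-\nabla^2f(\bar x)$ is therefore at most $2N(\ell h)^2$. □

Next we introduce three polynomials. For an integer $d\ge2$, let $q$ be the Fejér polynomial of degree $d-1$ defined by

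$$q(\cos^2\theta)=\frac{\sin^2d\theta}{d^2\sin^2\theta}.$$

Since $q(1)=1$, the following are polynomials of degree at most $d-1$:

$$\pi(t)=\frac{1-q(t)}{1-t},\qquad\chi(t)=1+t\pi(t)=\pi(t)+q(t)=\frac{1-tq(t)}{1-t}.\tag{2}$$

**Lemma 2.** *We have $0\le q(t)\le3d^{-2}\chi(t)$ for all $t\in[0,1]$.*

*Proof.* By continuity, it suffices to consider $t=\cos^2\theta$ with $0<\theta\le\pi/2$. (In this proof $\pi$ is the number.) The upper bound is equivalent to

$$\sin^2(d\theta)\Big(\frac13+\frac{\cot^2\theta}{d^2}\Big)\le1.$$

As $\cot\theta\le1/\theta$, it is enough to show $\sin^2y\,(1/3+y^{-2})\le1$ for $y>0$. This is clear for $y\ge\pi$. For $0<y<\pi$, convexity gives

$$\frac1{\sin^2y}=\sum_{j\in\mathbb Z}\frac1{(y-j\pi)^2}\ge\frac1{y^2}+\sum_{j\ge1}\frac2{(j\pi)^2}=\frac1{y^2}+\frac13.\qquad\square$$

We now describe the elimination of the variables in $Z$. Its inputs are the integer $d$, an explicit symmetric matrix $P$, and a symmetric matrix $A$ available through products. Write $G=P-A$.

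If $P$ is not positive definite on $Z$, the procedure returns a nonzero $v\in Z$ with $\langle Pv,v\rangle\le0$. Otherwise, let $\Pi$ be the inverse of the compression of $P$ to $Z$, extended by zero on $V$, and define

$$J=I-\Pi P,\qquad C=G\,\pi(\Pi G).$$

For a subspace $W$, put

$$\mathcal K(W)=Z\cap\operatorname{span}\{(\Pi G)^jw:\ w\in W,\ 0\le j\le d\}.$$

To *test* $W$ means to compute $A$ on this span and to return a vector $v\in\mathcal K(W)$ with $\langle Av,v\rangle<0$, if one exists. A test takes at most $(d+1)\dim W$ products. The procedure has two parts.

**(I)** Test $W=JV$. If no $v$ is found, return the maps defined on $V$ by

$$U=\chi(\Pi G)J,\qquad S=J^\top(P-C)J.$$

**(II)** Given $g\in\mathbb R^n$, put $w=-\Pi g$ and test $W=\operatorname{span}\{w\}$. If no $v$ is found, return

$$z=\chi(\Pi G)w,\qquad b=J^\top(g-Cw).$$

These outputs need no products beyond those of the tests.

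**Lemma 3.** *The map $S:V\to V$ is symmetric, $Ua-a\in Z$ for $a\in V$, $z\in Z$, and $b\in V$. If moreover $0\preceq G\preceq\beta I$, then every returned $v$ satisfies $\langle Av,v\rangle\le0$, and the other outputs satisfy*

$$\|AUa-Sa\|\le\frac{3\beta}{d^2}\|Ua\|\quad(a\in V),\qquad\|g+Az-b\|\le\frac{3\beta}{d^2}\|z\|,\qquad\langle Az,z\rangle\ge0.\tag{3}$$

*Proof.* The matrix $\Pi$ is positive semidefinite with range $Z$, and $\Pi P$ is the identity on $Z$. Hence $J$ vanishes on $Z$, and $J^\top$ maps into $V$. Also $\Pi P\Pi=\Pi$ and $PJ=J^\top PJ$. The matrix $C$ is symmetric. By (2), for every $w$,

$$\chi(\Pi G)w=w+\Pi Cw,\qquad G\chi(\Pi G)w=Cw+e(w),\quad\text{where }e(w):=Gq(\Pi G)w.$$

The first assertions follow. Substituting $A=P-G$, we also obtain

$$A\chi(\Pi G)w=Pw-J^\top Cw-e(w).$$

Taking $w=Ja$ and $w=-\Pi g$ in turn gives

$$AUa-Sa=-e(Ja),\qquad g+Az-b=-e(-\Pi g).\tag{4}$$

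Now assume $0\preceq G\preceq\beta I$. The claim about $v$ follows from $A\preceq P$ and the definition of the test. Let $W$ be a subspace whose test found no $v$, so that $A$ is positive semidefinite on $\mathcal K(W)$. Define

$$T=G^{1/2}\Pi G^{1/2},\qquad Y=G^{1/2}\operatorname{span}\{(\Pi G)^jw:\ w\in W,\ 0\le j\le d-1\}.$$

Let $T_Y$ be the compression of $T$ to $Y$. We claim that $0\preceq T_Y\preceq I$.

The lower bound is clear. Take $y=G^{1/2}u\in Y$, with $u$ in the span above, and put $u'=\Pi Gu\in\mathcal K(W)$. Then $\langle Pu',u'\rangle=\langle Ty,y\rangle$ and $\langle Gu',u'\rangle=\|Ty\|^2$. Since $\langle Au',u'\rangle\ge0$,

$$\|Ty\|^2\le\langle Ty,y\rangle\le\|Ty\|\,\|y\|.$$

Thus $\langle Ty,y\rangle\le\|y\|^2$, which proves the claim.

For $w\in W$ and any polynomial $\rho$ of degree at most $d-1$, we have

$$G^{1/2}\rho(\Pi G)w=\rho(T)G^{1/2}w=\rho(T_Y)G^{1/2}w.$$

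Applying Lemma 2 to the eigenvalues of $T_Y$, we conclude that

$$\|e(w)\|\le\sqrt\beta\,\|q(T_Y)G^{1/2}w\|\le\frac{3\sqrt\beta}{d^2}\|\chi(T_Y)G^{1/2}w\|\le\frac{3\beta}{d^2}\|\chi(\Pi G)w\|.$$

Together with (4), this gives the first two inequalities in (3). The third holds because $z$ belongs to the space $\mathcal K(W)$ tested in (II). □

## 3 Inexact method with two levels of reuse

The iterations are grouped into phases, and the phases into blocks. A block shares one Hessian approximation $B$. A phase shares one pair $(U,S)$.

---

**Algorithm 1.** Inexact method with reuse of Hessian and Schur complement approximations

**Step 0.** Choose $x_0\in Q$, $\varepsilon>0$ and $\ell_0>0$. Set $x:=x_0$, $\ell:=\ell_0$ and $\tau:=0$.

**Step 1 (block).** Increase $\tau$ by one and choose an integer $k_\tau\ge1$. Set

$$p_\tau=\min\{p,k_\tau\},\quad K=\big\lceil(k_\tau/p_\tau)^{1/3}\big\rceil,\quad\gamma=\sqrt{8p_\tau\ell\varepsilon},\quad r=\frac{\varepsilon}{8\gamma},\quad\xi=\frac{\varepsilon}{2048K}.$$

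All gradient approximations $g(\cdot)$ in Steps 2 and 3 have error at most $\xi$. Compute a symmetric $B$ that, if $\ell\ge L$, satisfies

$$\|B-\nabla^2f(x)\|\le K^2\gamma/16.\tag{5}$$

Execute Step 2 $K^2$ times. Then declare the block *completed* and repeat Step 1.

**Step 2 (phase).** Set $\bar x:=x$ and discard any stored $v$.

- If $p<k_\tau$, let $H$ be given by the product rule of Lemma 1 at $\bar x$, with $h=\sqrt{4\xi/\ell}$. Run (I) with $A=H+\gamma I$, $P=B+(\gamma+K^2\gamma/8)I$ and $d=3K$.
- If $p\ge k_\tau$ (*direct mode*), use $V=\mathbb R^n$, $H=B$, $U=I$ and $S=A=B+\gamma I$ in this phase.

Execute Step 3 $p_\tau$ times.

**Step 3 (iteration).** Compute $g=g(x)$. In direct mode, set $z=0$ and $b=g$. Otherwise, run (II), unless a vector $v$ has already been found in this phase.

**Step 3.1.** If $v$ has been found, set $s=\pm rv/\|v\|$. If not, and $\|z\|\ge r$, set $s=\pm rz/\|z\|$. In both cases, choose the sign so that $\langle g,s\rangle\le0$, and go to Step 3.3.

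**Step 3.2.** For $a\in V$, let $\varphi(a)=\langle b,a\rangle+\frac12\langle Sa,a\rangle+\psi(x+a)$. Find $a\in V$ with $\|Ua\|\le3r$ and $\varphi(a)\le\varphi(0)$ such that

$$\|Ua\|=3r\qquad\text{or}\qquad\|b+Sa+\psi'\|\le\gamma r\ \text{ for some }\psi'\in\partial\psi(x+a).\tag{6}$$

Set $s=z+Ua$.

**Step 3.3.**

- If $F(x)-F(x+s)\ge\gamma r^2/4$, accept the step and set $x:=x+s$.
- Otherwise, if Step 3.2 supplied $\psi'$ and $\|g(x+s)+\psi'\|\le7\varepsilon/8$, stop and return $x+s$.
- Otherwise, double $\ell$, abandon the block and go to Step 1.

---

**Remark 1.** (i) Step 3.2 is well defined for every $\ell$. Since $Ua-a\in Z$, we have $\|Ua\|\ge\|a\|$, so the set $\{a\in V:\|Ua\|\le3r\}$ is compact. Any minimizer of $\varphi$ on it satisfies the requirements. A global minimizer is not needed.

(ii) Outside direct mode, the subproblem has at most $p$ variables.

(iii) The integer $k_\tau$ corresponds to $m_\tau+1$ in [7] and may be chosen from any information gathered so far. Like the methods of [6], and unlike that of [7], Algorithm 1 takes $\varepsilon$ as an input. We bound the cost of reaching this tolerance, not a sum of residuals over all iterates.

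To state the results, put

$$\Delta=F(x_0)-F^\star,\qquad\bar L=\max\{\ell_0,2L\},\qquad\mathcal N=\frac{\bar L^{1/2}\Delta}{\varepsilon^{3/2}},\qquad\iota=1+\log_2\frac{\bar L}{\ell_0}.$$

**Theorem 4.** *Suppose that (A1)–(A3) hold. For any choice of the integers $k_\tau$, Algorithm 1 stops and returns an $\varepsilon$-approximate critical point. Block $\tau$ uses one Hessian approximation, at most $81k_\tau$ gradient approximations and at most $4k_\tau$ trial values of $F$. At most $\iota$ blocks are not completed, and*

$$\sum_{\tau\ \mathrm{completed}}\frac{k_\tau^{2/3}}{\min\{p,k_\tau\}^{1/6}}\le725\,\mathcal N.\tag{7}$$

*In particular, suppose $k_\tau\le k$ for all $\tau$, and let $\bar p=\min\{p,k\}$. Then the method performs at most $725\,\bar p^{1/2}\mathcal N+\iota$ iterations and uses at most*

$$81\big(725\,k^{1/3}\bar p^{1/6}\mathcal N+\iota k\big)\tag{8}$$

*gradient approximations. If $k_\tau=k$ for all $\tau$, it uses at most $725\,k^{-2/3}\bar p^{1/6}\mathcal N+\iota$ Hessian approximations.*

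**Remark 2.** Even for $p=n$, inequality (7) refines the dependence on the schedule in [7]. It implies $\sum k_\tau^{1/2}\le725\,\mathcal N$ over completed blocks, so one long block does not weaken the guarantee for the others.

The next two results cover implementations without a Hessian oracle.

**Corollary 5.** *Suppose that (A1)–(A3) hold and exact gradients are available. With $k_\tau=n$ and $B$ formed by finite differences, Algorithm 1 returns an $\varepsilon$-approximate critical point after*

$$\mathcal O\big(n^{1/3}p^{1/6}\mathcal N+\iota n\big)$$

*function and gradient evaluations.*

**Corollary 6.** *Suppose that (A1)–(A3) hold and only values of $f$ are available. With $k_\tau=n$ and all derivatives formed by finite differences, Algorithm 1 stops after*

$$\mathcal O\big(n^{4/3}p^{1/6}\mathcal N+\iota n^2\big)$$

*function evaluations. It returns a $\max\{1,L/\ell_0\}\varepsilon$-approximate critical point.*

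When the gradient is also Lipschitz, the Hessian approximations can be dropped. For fixed $p$, this extends the $\varepsilon^{-7/4}$ rate for smooth problems [10] to (1).

**Corollary 7.** *Suppose that (A1)–(A3) hold and $\|\nabla^2f\|\le L_1$ on $\mathbb R^n$, where $L$ and $L_1$ are known and $pL\varepsilon\le L_1^2$. With $B=0$ and suitable parameters, Algorithm 1 returns an $\varepsilon$-approximate critical point after*

$$\mathcal O\Big(p^{1/4}L_1^{1/2}L^{1/4}\Delta\,\varepsilon^{-7/4}+p^{1/4}L_1^{3/2}(L\varepsilon)^{-3/4}\Big)$$

*function and gradient evaluations.*

**Remark 3.** For bounded $p$, the exponent $1/3$ is optimal. Normalize $L=\ell_0=\varepsilon=1$ and take $\psi=0$. Theorem 3.1 of [15] provides absolute constants $c,c',C>0$ with the following property. If $\Delta$ is large enough, $n\ge C\log(2+\Delta)$ and $1\le N_2\le c'\Delta-1$, then any randomized method limited to $N_2$ Hessians needs

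$$c\min\{\Delta n^{1/3},\ \Delta^{3/2}(N_2+1)^{-1/2}\}$$

gradients to succeed with probability $2/3$ on every instance. For $k$ above a constant and $k\le\min\{n,\Delta^{3/2}\}$, Theorem 4 uses $\mathcal O(\Delta k^{-2/3})$ Hessians and $\mathcal O(\Delta k^{1/3})$ gradients, which matches.

**Remark 4.** Assumption (A3) is needed only locally. Suppose that for each $\bar x$ in Step 2 we know a vector $c$ and a proper closed convex $\tilde\psi$ satisfying (A3), with a subspace that may depend on $\bar x$. Suppose also that $\psi=\tilde\psi+\langle c,\cdot\rangle$ on the ball of radius $\sqrt{p\varepsilon/\ell_0}$ about $\bar x$.

All trial points of the phase lie within $4p_\tau r=\sqrt{p_\tau\varepsilon/(32\ell)}$ of $\bar x$, hence inside this ball. Running the phase on the pair $(f+\langle c,\cdot\rangle,\tilde\psi)$ therefore leaves Theorem 4 and its proof unchanged. This covers a polyhedron with any number of constraints, provided at most $p$ of their hyperplanes meet each such ball.

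### 3.1 Proofs of Theorem 4 and Corollaries 5–7

We use the following consequences of Step 1:

$$\gamma r=\frac\varepsilon8,\qquad4\ell p_\tau r=\frac\gamma{16},\qquad\xi\le\frac{\gamma r}{16}.\tag{9}$$

Every trial step satisfies $\|s\|\le4r$. Outside direct mode, a phase requests at most $2p_\tau(3K+1)\le8p_\tau K$ products. Throughout a phase, $H$ denotes the single symmetric matrix that Lemma 1 associates with all of that phase's requests.

**Lemma 8.** *Consider a phase with $\ell\ge L$. Then*

$$\|\nabla^2f(y)-H\|\le\gamma/8\quad\text{whenever }\|y-\bar x\|\le4p_\tau r.\tag{10}$$

*Any vector $v$ found satisfies $\langle Av,v\rangle\le0$. The other outputs satisfy*

$$\|AUa-Sa\|\le\frac\gamma8\|Ua\|\quad(a\in V),\qquad\|g+Az-b\|\le\frac\gamma8\|z\|,\qquad\langle Az,z\rangle\ge0.\tag{11}$$

*Proof.* In direct mode, $K=1$ and the block has a single phase. Thus (5) gives $\|H-\nabla^2f(\bar x)\|\le\gamma/16$, and (11) is trivial.

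Otherwise, Lemma 1 gives

$$\|H-\nabla^2f(\bar x)\|\le4\sqrt{p_\tau K}\,\ell h=\gamma/16.$$

In both cases, (10) follows from (A1) and (9).

It remains to verify the hypothesis of Lemma 3 outside direct mode. At most $K^2-1$ phases separate $\bar x$ from the point where $B$ was computed. By (9), each of them changes the Hessian by at most $\gamma/16$. Hence

$$\|B-H\|\le\frac{K^2\gamma}{16}+\frac{(K^2-1)\gamma}{16}+\frac\gamma{16}=\frac{K^2\gamma}8.$$

It follows that $0\preceq P-A\preceq(K^2\gamma/4)I$. Lemma 3 applies with $3\beta/d^2=\gamma/12$. □

**Proposition 9.** *A block with $\ell\ge L$ is never abandoned.*

*Proof.* Fix an iteration and define

$$\mu(s)=\langle g,s\rangle+\tfrac12\langle As,s\rangle+\psi(x+s)-\psi(x).$$

The segment from $x$ to $x+s$ lies in the ball of (10). Since $A=H+\gamma I$, Taylor's formula gives

$$F(x)-F(x+s)\ge\frac{7\gamma}{16}\|s\|^2-\mu(s)-\xi\|s\|,\tag{12}$$

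$$\|\nabla f(x+s)-g-As\|\le\frac{9\gamma}8\|s\|+\xi.\tag{13}$$

*Case 1: $s$ comes from Step 3.1.* Here $s\in Z$, $\|s\|=r$ and $\langle g,s\rangle\le0$. We claim that $\mu(s)\le\gamma r^2/8$.

This is immediate if $\langle As,s\rangle\le\gamma r^2/4$, which includes every step along $v$. Otherwise, $s$ is parallel to $z$ and $\langle Az,z\rangle>\gamma\|z\|^2/4$. Since $\langle b,z\rangle=0$, (11) yields

$$\langle g,z\rangle\le\frac\gamma8\|z\|^2-\langle Az,z\rangle<-\frac12\langle Az,z\rangle<0.$$

Hence $s=\theta z$ with $0<\theta\le1$, and $\mu(s)=\theta\big(\langle g,z\rangle+\frac\theta2\langle Az,z\rangle\big)\le0$. The claim follows.

By (9) and (12), the decrease is at least $(7-2-1)\gamma r^2/16=\gamma r^2/4$. The step is accepted.

*Case 2: $s$ comes from Step 3.2 and $\|Ua\|=3r$.* Put $u=Ua$. We have $\|z\|<r$ and $2r\le\|s\|\le4r$. Both $u-a$ and $z$ lie in $Z$, whereas $b$ and $Sa$ lie in $V$. Therefore (11) gives

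$$\langle g,z\rangle+\tfrac12\langle Az,z\rangle\le\langle g+Az,z\rangle\le\tfrac18\gamma r^2,$$

$$\langle g+Az,u\rangle\le\langle b,a\rangle+\tfrac38\gamma r^2,\qquad\tfrac12\langle Au,u\rangle\le\tfrac12\langle Sa,a\rangle+\tfrac9{16}\gamma r^2.$$

Adding these and using $\psi(x+s)=\psi(x+a)$, we get

$$\mu(s)\le\varphi(a)-\varphi(0)+\tfrac{17}{16}\gamma r^2\le\tfrac{17}{16}\gamma r^2.$$

By (9) and (12), the decrease is at least $(28-17-4)\gamma r^2/16$. The step is accepted.

*Case 3: the second alternative in (6) holds.* Write

$$\nabla f(x+s)+\psi'=[\nabla f(x+s)-g-As]+[g+Az-b]+[AUa-Sa]+[b+Sa+\psi'].$$

By (13), (11) and (6), the norm of this vector is at most

$$\Big(\frac92+\frac18+\frac38+1\Big)\gamma r+\xi=6\gamma r+\xi.$$

Hence $\|g(x+s)+\psi'\|\le6\gamma r+2\xi\le7\varepsilon/8$. Either the step is accepted or the method stops. □

*Proof of Theorem 4.* By Proposition 9, $\ell$ is doubled only when $\ell<L$. Thus $\ell\le\bar L$ throughout, and at most $\iota-1$ blocks are abandoned.

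An accepted step in block $\tau$ lowers $F$ by at least

$$\frac{\gamma r^2}4=\frac{\varepsilon^{3/2}}{32\sqrt{512\,p_\tau\ell}}\ge\frac{\varepsilon^{3/2}}{725\sqrt{p_\tau\bar L}}.$$

Since $F$ never increases, (A2) implies

$$\sum_{\text{accepted steps}}p_\tau^{-1/2}\le725\,\mathcal N.\tag{14}$$

In particular, the method stops. If it returns $x+s$, then $\psi'\in\partial\psi(x+a)=\partial\psi(x+s)$ and

$$\|\nabla f(x+s)+\psi'\|\le7\varepsilon/8+\xi\le\varepsilon.$$

A completed block contains $p_\tau K^2$ accepted steps. It therefore contributes $p_\tau^{1/2}K^2\ge k_\tau^{2/3}p_\tau^{-1/6}$ to (14), which proves (7). At most $\iota$ iterations are not accepted, so (14) also gives the iteration bound.

A phase uses at most $8p_\tau K+1+p_\tau\le10p_\tau K$ gradient approximations. Step 3.3 uses at most one more per block. Since $K\le2(k_\tau/p_\tau)^{1/3}$, a block uses at most $10p_\tau K^3+1\le81k_\tau$ gradient approximations and $p_\tau K^2\le4k_\tau$ trial values.

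Finally, if $k_\tau\le k$, then $k_\tau\le k^{1/3}\bar p^{1/6}\cdot k_\tau^{2/3}p_\tau^{-1/6}$. Summing over the blocks and using (7) proves (8). The Hessian count follows directly from (7). □

*Proof of Corollary 5.* Form $B$ by applying Lemma 1 to the $n$ coordinate vectors, with $h=K^2\gamma/(16\sqrt{2n}\,\ell)$. This takes $n+1$ gradients and gives (5) when $\ell\ge L$. Each block then costs $\mathcal O(n)$ evaluations. By Theorem 4, there are $\mathcal O(n^{-2/3}p^{1/6}\mathcal N+\iota)$ blocks. □

*Proof of Corollary 6.* By (A1), central differences with step $h'$ approximate a gradient to within $\sqrt nLh'^2/6$, using $2n$ function values. Whenever an accuracy $\xi'$ is requested, choose $h'$ so that $\sqrt n\,\ell h'^2/6=\xi'$. The error is then at most $(L/\ell)\xi'$. Form $B$ as in Corollary 5, requesting the gradient accuracy of Lemma 1.

All tolerances are met when $\ell\ge L$. For $\ell<L$, the proof of Theorem 4 uses gradient accuracy only to validate the output. Its counts thus remain valid, and each block costs $\mathcal O(n^2)$ function values. The returned residual is at most $7\varepsilon/8+(L/\ell_0)\xi\le\max\{1,L/\ell_0\}\varepsilon$. □

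*Proof of Corollary 7.* Take $\ell_0=L$, so that $\ell$ never changes. Let $\gamma=\sqrt{8pL\varepsilon}$, $K=\lceil4\sqrt{L_1/\gamma}\rceil$ and $k_\tau=pK^3$. These values agree with Step 1, and $B=0$ satisfies (5). The condition $pL\varepsilon\le L_1^2$ gives $K=\mathcal O(L_1^{1/2}(pL\varepsilon)^{-1/4})$. Now (8) becomes $\mathcal O(Kp^{1/2}\mathcal N+pK^3)$, as claimed. □

## 4 A lower bound for unrestricted $p$

We show that the dependence on $p$ cannot be removed from (8). A first-order query returns $f$ and $\nabla f$ at any chosen point of $\mathbb R^n$. A second-order query also returns $\nabla^2f$. The next result is a counterpart, with Hessian queries, of the first-order barrier in [8]. Its proof uses the zero-chain and resisting-oracle techniques of [3, 12].

**Theorem 10.** *There is an absolute constant $c>0$ with the following property. Let $k\ge2$ be an integer, and let $L,\Delta,\varepsilon>0$ satisfy*

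$$M:=\big\lfloor c\sqrt{L/k}\,\Delta\varepsilon^{-3/2}\big\rfloor\ge1.$$

*Then there are a dimension $n$ and a polytope $Q\subset\mathbb R^n$ containing $0$ for which the following holds, with $\psi$ the indicator of $Q$.*

*Consider any deterministic method that knows $Q$ and whose numbers $N_1$ and $N_2$ of first- and second-order queries are limited by $N_1+kN_2<kM$. There is an $f$ satisfying (A1) and $f(0)-\min_Qf\le\Delta$ for which the output is not an $\varepsilon$-approximate critical point.*

With one Hessian per $k$ gradients and $M\ge2$, this forces $\Omega(\sqrt{kL}\,\Delta\varepsilon^{-3/2})$ gradients. The polytope has a dimension that grows as $\varepsilon\to0$.

*Proof.* Fix a smooth nondecreasing $\phi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Split $y\in\mathbb R^{kM}$ into consecutive groups $y^1,\dots,y^M\in\mathbb R^k$. With the convention $y^0_k=k$, define

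$$\Phi(y)=-\sum_{j=1}^M\phi\Big(\frac{y^{j-1}_k}k\Big)\,\phi\Big(3-\frac{\|y^j\|^2}{k^2}\Big)\Big(y^j_1+\sum_{i=1}^{k-1}y^j_iy^j_{i+1}\Big).$$

Put $\beta_i=k$ if $k$ divides $i$, and $\beta_i=1$ otherwise. Near the box $\{|y_i|\le\beta_i\}$, the second factor of each term equals one. On that box, $|\Phi|\le2kM$, and $\Phi(0)=0$. We need three further properties.

(a) *The Hessian of $\Phi$ is $C_0/k$-Lipschitz, for an absolute constant $C_0$.* The $j$th term has the form $k^2\Theta((y^{j-1}_k,y^j)/k)$, where

$$\Theta(\alpha,w)=-\phi(\alpha)\,\phi(3-\|w\|^2)\Big(w_1/k+\sum_iw_iw_{i+1}\Big).$$

The third derivative of $\Theta$ is bounded independently of $k$. Terms whose indices have the same parity involve disjoint variables, which proves (a).

(b) *If $y_i=0$ for all $i>t$, then $\nabla\Phi(y)$ is supported on the first $t+1$ coordinates, and $\nabla^2\Phi(y)$ on the first $t+k$ rows and columns.* Let group $j$ contain index $t+1$. All later terms vanish at $y$ together with their derivatives, because $\phi$ is flat at $0$. Within group $j$, a partial derivative of index $i>t+1$ is a combination of $y_i$ and its neighbors in that group, which are zero.

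(c) *If $0\le y_i\le\beta_i$ for all $i$, and $i$ is the first index with $y_i<\beta_i$, then $\partial_i\Phi(y)\le-1$.* On this box, every term is nonincreasing in every variable. In the group containing $i$, both cutoff factors equal one, and the last factor has derivative at least one.

By uniform continuity, choose $0<\eta\le1/200$ so that $\|\nabla\Phi(y)-\nabla\Phi(\bar y)\|\le1/4$ whenever $y,\bar y$ lie in the box $\{|y_i|\le\beta_i\}$ and $|y_i-\bar y_i|\le\eta\beta_i$ for all $i$. Take an integer $D\ge4kM/\eta^2$ and define

$$Q=\prod_{i=1}^{kM}\Big\{x^i\in\mathbb R^D:\ x^i\ge0,\ \sum_lx^i_l\le\beta_i\Big\},\qquad f(x)=\Phi\big(\langle v_1,x^1\rangle,\dots,\langle v_{kM},x^{kM}\rangle\big).$$

The unit vectors $v_i\in\mathbb R^D$ will be chosen during the run.

Given at most $kM$ vectors in $\mathbb R^D$, the orthogonal projector onto their span has trace at most $kM$. Some coordinate vector $e_l$ therefore has a projection of norm at most $\eta/2$. Subtracting this projection and normalizing gives a unit vector orthogonal to the given ones and within $\eta$ of $e_l$. Each $v_i$ is chosen in this way, and $l(i)$ denotes the corresponding index.

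Start with $t=0$. At a query $x$, set $y_i=\langle v_i,x^i\rangle$ for $i\le t$, and $y_i=0$ otherwise. Increase $t$ by $1$ for a first-order query and by $k$ for a second-order query. Fix each newly reached $v_i$ orthogonal to the $i$th components of all queries so far, including $x$. By (b), the answer can be computed from $y$ and the vectors already fixed.

When the method finishes, $t<kM$. Fix the remaining $v_i$ orthogonal to the corresponding components of all queries and of the output. All answers are then exact for the resulting $f$.

Let $x$ be the output. If $x\notin Q$, it is not critical, so assume $x\in Q$. Put $y_i=\langle v_i,x^i\rangle$ and $\bar y_i=x^i_{l(i)}$. Then $|y_i-\bar y_i|\le\eta\beta_i$ and $y_{kM}=0$, so there is a first index $i$ with $\bar y_i<\beta_i$. By (c), $\partial_i\Phi(y)\le-3/4$.

The direction $u=\beta_ie_{l(i)}-x^i$ in the $i$th factor is feasible. It satisfies $u_{l(i)}\ge\sum_{l\ne l(i)}|u_l|$, and hence

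$$\langle v_i,u\rangle\ge(2^{-1/2}-\eta)\|u\|\ge0.7\|u\|.$$

For every $\psi'\in\partial\psi(x)$, the inner product of $\nabla f(x)+\psi'$ with this direction is at most $-0.525\|u\|$. Thus $\|\nabla f(x)+\psi'\|>1/2$.

Finally, replace $f$ by $2\varepsilon\rho f(\cdot/\rho)$ and $Q$ by $\rho Q$, where $\rho=\sqrt{2C_0\varepsilon/(kL)}$. The residual now exceeds $\varepsilon$, and (a) gives (A1). The initial gap is at most $4\varepsilon\rho kM$, which is at most $\Delta$ for $c=1/(4\sqrt{2C_0})$. □

## 5 Conclusion

When $\psi$ depends on $p$ linear forms, reusing a Schur complement together with the Hessian lowers the leading gradient cost of lazy methods from $k^{1/2}\varepsilon^{-3/2}$ to $k^{1/3}\min\{p,k\}^{1/6}\varepsilon^{-3/2}$. The exponent $1/3$ is optimal for bounded $p$, and the exponent $1/2$ is optimal among deterministic methods when $p$ is unrestricted. We have not proved that the factor $p^{1/6}$ is optimal between these two regimes. That question, and the case of a few curved constraints, remain open.
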